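# A SHORTCUT THROUGH THE ALPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of Cevher's recovery guarantees for the algebraic pursuits (ALPS), on ortho-bases and on tight frames. Both guarantees come from one expanded square. For the plain algorithm, it is combined with the arithmetic–geometric mean inequality. For the accelerated algorithm, it is combined with the Cauchy–Schwarz inequality, and no difference equation has to be solved. The proof also relaxes the condition for the accelerated algorithm from $L_{3K}<\frac{10}{9}\mu_{3K}$ to $L_{3K}<\frac65\mu_{3K}$, and improves its rate and noise constant.

## 1. INTRODUCTION

Compressive sensing asks for a signal $x^*\in\mathbb R^N$, given a matrix $\Phi\in\mathbb R^{M\times N}$ and the noisy samples

$$u=\Phi x^*+n. \tag{1}$$

We work in the setting of Cevher [1]. Let $D\in\mathbb R^{N'\times N}$ satisfy $D^TD=I$, and put $E=D^T$. The columns of $E$ then form an ortho-basis or a tight frame. As in [1, eq. (2)], the signal satisfies $\|Dx^*\|_0\le K$. Nothing is assumed about $n$, so $x^*$ may also be a $K$-sparse minimizer of $f(x)=\|u-\Phi x\|^2$, with $n$ its residual.

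Let $\Sigma_s=\{E\alpha:\|\alpha\|_0\le s\}$, and note that $x^*=E(Dx^*)\in\Sigma_K$. The matrix $\Phi$ is a *stable embedding* (SE) of order $s$, with constants $0<\mu_s\le L_s$, if

$$\frac{\mu_s}{2}\|v\|^2\le\|\Phi v\|^2\le\frac{L_s}{2}\|v\|^2\qquad\text{for all }v\in\Sigma_s. \tag{2}$$

The main result of [1], stated there as Theorems 1 and 2, concerns Lipschitz iterative hard thresholding (LIHT) and its fast version with momentum (FLIHT). Under (2), both approach $x^*$ geometrically, up to a multiple of $\|n\|$. The proof minimizes a quadratic majorant of $f$, as do the analyses without momentum in [2, 3, 4].

We start instead from the expansion of a square that Foucart used for iterative hard thresholding on ortho-bases [5]; he treated tight frames in [6]. Used directly, that argument needs SE of order $3K$ for LIHT and $4K$ for FLIHT, while [1] assumes only orders $2K$ and $3K$. We observe that one elementary step removes the extra $K$ in each case. For FLIHT, the resulting estimate is strong enough that a crude maximum replaces the second-order recurrence of [1]. No cited result is used in the proofs.

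**Notation.** The norm $\|\cdot\|$ and the inner product $\langle\cdot,\cdot\rangle$ are Euclidean, and $\|\cdot\|_0$ counts nonzero entries. The map $\mathcal M_K$ keeps $K$ entries of largest magnitude, with ties broken arbitrarily, and sets the others to zero. Thus $\mathcal M_K(\alpha)$ is a nearest $K$-sparse vector to $\alpha$. We write $e_i=x_i-x^*$ for the error of the $i$-th iterate, and take $0^0=1$.

**Organization.** Section 2 introduces a bilinear form and states our only lemma. Section 3 states the algorithms and their guarantees. Section 4 compares the argument with earlier ones, and Section 5 concludes. The proofs are in the appendix.

## 2. THE THRESHOLDING STEP: PROPERTIES AND INEQUALITIES

**Properties.** Fix the order $s$, which is $2K$ for LIHT and $3K$ for FLIHT. Both algorithms apply the map

$$T_s(y)=E\,\mathcal M_K(Dz),\qquad z=y-\frac1{L_s}\nabla f(y)=y-\frac{2}{L_s}\Phi^T(\Phi y-u), \tag{3}$$

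whose values lie in $\Sigma_K$. Multiplying $\Phi,u,n$ by $c>0$, and the SE constants by $c^2$, changes neither this map nor the statements in Section 3. *In this section and in the appendix, we therefore take $L_s=2$.*

Define a symmetric bilinear form and a constant by

$$q(v,w)=\langle v,w\rangle-\langle\Phi v,\Phi w\rangle,\qquad \delta=1-\mu_s/L_s.$$

Then (2) says exactly that $0\le q(v,v)\le\delta\|v\|^2$ on $\Sigma_s$. Consequently,

$$2q(v,w)\le q(v,v)+q(w,w)\qquad\text{if }v-w\in\Sigma_s, \tag{4}$$

$$|q(v,w)|\le\delta\|v\|\|w\|\qquad\text{if }\operatorname{span}\{v,w\}\subseteq\Sigma_s. \tag{5}$$

Here (4) is the inequality $q(v-w,v-w)\ge0$, and (5) follows from Cauchy–Schwarz for $q$, which is positive semidefinite on the span.

**Inequalities.** We need one fact about thresholding: its output is at least as close to $z$ as $x^*$ is. Squaring gives the following lemma, which does not use (2).

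**Lemma 1.** *For every $y\in\mathbb R^N$, the error $e=T_s(y)-x^*$ satisfies*

$$\|e\|^2\le 2q(e,\,y-x^*)+2\|\Phi e\|\|n\|. \tag{6}$$

## 3. ALGEBRAIC PURSUITS

**Lipschitz Iterative Hard Thresholding (LIHT).** This algorithm starts from any $x_0\in\Sigma_K$ and sets $x_{i+1}=T_{2K}(x_i)$. Lemma 1 and (4) give [1, Theorem 1]:

**Theorem 1.** *Suppose that $L_{2K}<2\mu_{2K}$, and let $\rho=\sqrt{(L_{2K}-\mu_{2K})/\mu_{2K}}<1$. For all $i\ge0$, the LIHT iterates satisfy*

$$\|x_i-x^*\|\le\rho^i\|x_0-x^*\|+\frac{2\sqrt2}{(1-\rho)\sqrt{\mu_{2K}}}\|n\|. \tag{7}$$

**Fast Lipschitz Iterative Hard Thresholding (FLIHT).** This algorithm starts from any $x_{-1}=x_0\in\Sigma_K$ and sets

$$x_{i+1}=T_{3K}(y_i),\qquad y_i=x_i+\theta_i(x_i-x_{i-1}). \tag{8}$$

In [1], the $\theta_i$ are Nesterov's weights, which begin with $0$ and stay in $[0,1]$. We count the steps from $i=0$ and allow any weights $\theta_i\in[0,1]$. Lemma 1 and (5) give a stronger form of [1, Theorem 2]:

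**Theorem 2.** *Suppose that $L_{3K}<\frac65\mu_{3K}$, and let $\gamma=6(1-\mu_{3K}/L_{3K})<1$. For all $i\ge0$, the FLIHT iterates satisfy*

$$\|x_i-x^*\|\le\gamma^{\lceil i/2\rceil}\|x_0-x^*\|+\frac{2\sqrt2}{(1-\gamma)\sqrt{L_{3K}}}\|n\|. \tag{9}$$

*In particular, suppose that $L_{3K}<\frac{10}9\mu_{3K}$, and let $\rho=\sqrt{(L_{3K}-\mu_{3K})/\mu_{3K}}<\frac13$ and $\rho_\pm=\rho\pm\sqrt{\rho^2+\rho}$. Then $\rho_+<1$ and*

$$\|x_i-x^*\|\le\rho_+^{\,i}\|x_0-x^*\|+\frac{2\sqrt2}{(1-3\rho)\sqrt{\mu_{2K}}}\|n\|. \tag{10}$$

Inequality (10) is the bound of [1], with its term $\mathcal O(\rho_+^i)$ made explicit and its term $\mathcal O(\rho_-^i)$ removed.

## 4. COMPARISONS

**Without momentum.** The proof in [1] introduces a Bregman distance, builds a majorant, identifies its minimizer, bounds the residual, and converts that into a bound on the error. Our proof reaches the same one-step estimate by inserting (4) into (6). It uses the same instances of (2), so the saving here is the removal of those intermediate constructions. The quadratic form $q(v,v)$ itself is familiar from the surrogate functionals of Daubechies, Defrise and De Mol [7].

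**With momentum.** Here the mechanism differs. In [1], the new error is bounded by $\rho\|y_i-x^*\|$ plus noise, where $\rho\approx\sqrt\delta$. The rate is then read from the characteristic roots of a recurrence, and the noise term from its stationary value. Khanna and Kyrillidis [8] begin with the same square as we do, for a variant with restricted gradients. They then compute the eigenvalues and powers of a $2\times2$ matrix. The recent heavy-ball analysis [9] also passes through such a matrix.

We expand $y_i-x^*$ *inside the bilinear form*, before taking any norm. Each term then involves only three $K$-sparse vectors, and costs a factor $\delta$ in place of $\sqrt\delta$. With this gain, we can replace both previous errors by their maximum and still improve on $\rho_+$. Further momentum schemes are studied in [10, 11]. Our claim concerns the simplicity of the proof, and we do not claim that $6/5$ is optimal.

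**Over-complete dictionaries.** Equation (8) of [1] treats $E\mathcal M_K(Dz)$ as a nearest point to $z$ in $\Sigma_K$. This can fail for a redundant frame. For $N=K=1$ and $D=(1,1)^T/\sqrt2$, we have $\Sigma_1=\mathbb R$ but $E\mathcal M_1(Dz)=z/2$. Lemma 1 compares the output with $x^*$ alone, and holds for every tight frame.

The same example shows that the hypothesis $\|Dx^*\|_0\le K$ of [1] cannot be weakened to $x^*\in\Sigma_K$. With $\Phi=1$, $L_s=\mu_s=2$ and $n=0$, both algorithms return $x^*/2$ at every step. On an ortho-basis, the two hypotheses coincide.

## 5. CONCLUSIONS

The ALPS guarantees follow from one distance comparison and two elementary inequalities for a bilinear form. For LIHT, it is enough that the difference of two errors lies in $\Sigma_{2K}$. For FLIHT, it is enough that the span of two errors lies in $\Sigma_{3K}$. Nesterov's weights enter only through the bounds $0\le\theta_i\le1$.

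## Appendix: Technical derivations

Recall that $L_s=2$, so that $\mu_s/2=1-\delta$.

**Lemma 1.** Let $z$ be as in (3). We have $ED=I$, the map $D$ preserves norms, and $E=D^T$ does not increase them. Since $Dx^*$ is $K$-sparse,

$$\|T_s(y)-z\|=\|E(\mathcal M_K(Dz)-Dz)\|\le\|\mathcal M_K(Dz)-Dz\|\le\|Dx^*-Dz\|=\|x^*-z\|.$$

The left side is $\|e-(z-x^*)\|$, so squaring gives $\|e\|^2\le2\langle e,z-x^*\rangle$. By (1), $z-x^*=(I-\Phi^T\Phi)(y-x^*)+\Phi^Tn$. Hence $\langle e,z-x^*\rangle=q(e,y-x^*)+\langle\Phi e,n\rangle$, and (6) follows. □

**Theorem 1.** The vectors $e_i$, $e_{i+1}$ and $e_{i+1}-e_i=x_{i+1}-x_i$ all lie in $\Sigma_{2K}$. By (4),

$$2q(e_{i+1},e_i)\le\|e_{i+1}\|^2-\|\Phi e_{i+1}\|^2+\delta\|e_i\|^2.$$

Insert this into (6) with $y=x_i$, and cancel $\|e_{i+1}\|^2$:

$$\|\Phi e_{i+1}\|\,\big(\|\Phi e_{i+1}\|-2\|n\|\big)\le\delta\|e_i\|^2.$$

The two factors on the left cannot both exceed $\sqrt\delta\|e_i\|$, so the smaller one is at most $\sqrt\delta\|e_i\|$. Together with (2), this gives

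$$\sqrt{1-\delta}\,\|e_{i+1}\|\le\|\Phi e_{i+1}\|\le\sqrt\delta\,\|e_i\|+2\|n\|.$$

That is, $\|e_{i+1}\|\le\rho\|e_i\|+2\sqrt{2/\mu_{2K}}\,\|n\|$. Summing the geometric series yields (7). □

**Theorem 2.** Any two errors $e_j,e_k$ lie in $\operatorname{span}\{x^*,x_j,x_k\}\subseteq\Sigma_{3K}$, so (5) applies to them. Also, $\|\Phi e_{i+1}\|\le\|e_{i+1}\|$ by (2). Since $y_i-x^*=(1+\theta_i)e_i-\theta_ie_{i-1}$, Lemma 1 gives

$$\begin{aligned}
\|e_{i+1}\|^2&\le2(1+\theta_i)\,q(e_{i+1},e_i)-2\theta_i\,q(e_{i+1},e_{i-1})+2\|e_{i+1}\|\|n\|\\
&\le\|e_{i+1}\|\,\big(4\delta\|e_i\|+2\delta\|e_{i-1}\|+2\|n\|\big).
\end{aligned}$$

With $\gamma=6\delta$, we obtain

$$\|e_{i+1}\|\le\gamma\max\{\|e_i\|,\|e_{i-1}\|\}+2\|n\|.$$

Let $b_i=\gamma^{\lceil i/2\rceil}\|e_0\|+2\|n\|/(1-\gamma)$, the right side of (9). This sequence is nonincreasing, and $\|e_i\|\le b_i$ for $i=-1,0$. By induction, $\|e_{i+1}\|\le\gamma b_{i-1}+2\|n\|=b_{i+1}$, which proves (9).

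For (10), we only compare constants. From $\rho<\frac13$ we get $\rho\ge3\rho^2$, and hence $3\rho\le\rho_+<1$. From $\delta\le\rho^2$ we get $\gamma\le(3\rho)^2$. Therefore $\gamma^{\lceil i/2\rceil}\le\rho_+^i$ and $\gamma\le3\rho$. Finally, $\mu_{2K}\le L_{3K}$, by (2) applied to any nonzero vector of $\Sigma_K$. Thus (9) implies (10). □
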